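\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Impulse control with level- and history-dependent bankruptcy]
{Impulse control in a spectrally negative L\'evy model with level- and
history-dependent bankruptcy: when are double barriers optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

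\begin{abstract}
We study dividends with a fixed transaction cost for a spectrally negative
L\'evy surplus that may survive below zero. Mata showed that a double barrier
strategy is optimal in an Omega model if the L\'evy measure has a log-convex
tail. We prove that such a strategy is optimal for every cost and every
bankruptcy intensity on the negative half-line, monotone or not, if and only if
the scale function $W$ is $C^1$ and either $W$ or some $W'-\alpha W$ is convex
on $(0,\infty)$. The same condition is necessary and sufficient for a class of
history-dependent bankruptcy rules, with the barriers revised after visits below
zero. These rules ignore periods of solvency and never reward distress; they
include Omega clocks of any law and cumulative Parisian ruin. If $W'-\alpha W$
is convex, the optimal strategy is unique up to bankruptcy. This holds for
log-convex tails, and for any jump part of finite variation once the Gaussian
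coefficient is large enough.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns De Finetti's dividend problem when every payment carries a
fixed cost $\beta>0$ and the surplus is a spectrally negative L\'evy process
(SNLP). The simplest policies are the double barrier strategies, which cut the
surplus back to $c_1$ once it reaches $c_2$. We ask for which processes, and for
which definitions of bankruptcy, a policy of this form is optimal.

Under classical ruin the problem was treated for diffusions by
Jeanblanc-Picqu\'e and Shiryaev \cite{JS} and Paulsen \cite{Paulsen}. For SNLPs,
Loeffen \cite{L09} gave sufficient conditions in terms of the $q$-scale function
$W$, where $q$ is the discount rate. In general several bands are needed: see
Avram, Palmowski and Pistorius \cite{APP}, who also give an optimality criterion
for one band when the cost and the penalty at ruin are fixed. The customary
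hypothesis is that the L\'evy measure has a log-convex tail, which makes $W'$
log-convex by a theorem of Loeffen and Renaud \cite{LR}.

Under that hypothesis, Renaud \cite{R23} proved that a double barrier is optimal
with exponential Parisian ruin. Mata \cite[Theorem 6.1]{Mata}, building on
\cite{LP,MR}, extended this to the Omega model of \cite{AGS}, in which the firm
fails at rate $\omega(x)$ while its surplus is $x<0$. There $\omega$ is
non-increasing, piecewise continuous and constant near $-\infty$. Mata's theorem
also shows that the optimal pair is unique and decides when $c_1=0$. Recent work
on singular control adds classical ruin \cite{BER} or voluntary liquidation
\cite{XLXP} to an Omega clock. In all these models the clock is exponential, so a
firm that recovers starts afresh. The same is true of Parisian ruin with fixed
delays \cite{CP}. It is not true of the cumulative Parisian ruin of Gu\'erin and
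Renaud \cite{GR}, where the total time below zero is limited.

We improve Mata's theorem in two directions. First, we identify the exact class
of processes. A double barrier strategy is optimal for every intensity on
$(-\infty,0)$ and every cost if and only if $W$ is $C^1$ and either $W$, or
$W'-\alpha W$ for some $\alpha\in\reals$, is convex on $(0,\infty)$. The
intensities here need not be monotone, and our proof of necessity uses that
freedom. The condition is strictly weaker than log-convexity of the tail: for any
jump part of finite variation it holds when the Gaussian coefficient is large.

Second, the same condition settles the problem for all bankruptcy rules that
ignore periods of solvency and never reward distress, in the sense of
Definition~\ref{def:rule}. For such a rule the barriers are revised after visits
below zero, and are computed from the fixed point of a contraction. If
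$W'-\alpha W$ is convex, the optimal strategy is unique up to bankruptcy among
all admissible strategies. For log-convex tails we also obtain sharp bounds on
the barriers that do not depend on the rule.

Several ideas are borrowed. Passing convexity from $W'$ to positive mixtures of
its shifts is the method of \cite{R19,MR}. The comparison function in
Lemma~\ref{lem:super} is adapted from the proof of \cite[Theorem 2]{L08}. The
area condition \eqref{eq:area} is familiar from Brownian impulse control
\cite{HST}. The two-point argument in Lemma~\ref{lem:bump} is the one behind the
signed-ratio monotonicity of Quah and Strulovici \cite{QS}.

Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:scale} constructs
scale functions that depend on the history. Section~\ref{sec:barrier} produces
the candidate strategy and Section~\ref{sec:verif} verifies it. The main result,
Theorem~\ref{thm:main}, is in Section~\ref{sec:main}, together with the proof of
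necessity. Section~\ref{sec:ex} contains examples and the bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{L\'evy processes}
Let $X$ be an SNLP relative to a filtration $(\mathcal F_t)$ satisfying the usual
conditions. As usual, monotone paths are excluded. The Laplace exponent is
\[
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty
\big(e^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\big)\nu(\diff z).
\]
We write $\p_x$ and $\e_x$ when $X_0=x$, and put
\[
\tau_b=\inf\{t\ge0:X_t\ge b\},\qquad \rho=\inf\{t\ge0:X_t<0\}.
\]
The discount rate $q>0$ is fixed. Any term containing $e^{-qT}$ is zero on
$\{T=\infty\}$. Recall that $0$ is regular for $(0,\infty)$.

\subsection{Bankruptcy rules}
A \emph{finite path} is a right-continuous function $w:[0,\zeta)\to\reals$,
$0\le\zeta<\infty$, with left limits on $(0,\zeta]$. We use the $\sigma$-field
generated by $\zeta$ and the coordinates, and write $vw$ for $v$ followed by $w$.
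A \emph{history} is either the empty path $\emptyset$ or a finite path with
$w(\zeta-)>0$. The set $\cE$ of histories is closed under concatenation. For a
process $Y$, let $Y[s,t)$ be the path $r\mapsto Y_{s+r}$, $0\le r<t-s$. If $Y$
has no upward jumps and $Y_t>0$, then $Y[s,t)\in\cE$.

\begin{definition}\label{def:rule}
Let $\cR$ be the set of bounded measurable $u:\cE\to[0,\infty)$ such that, for
all $h\in\cE$ and all finite paths $v,w$ with $vw\in\cE$,
\begin{equation}\label{eq:rule}
u(hvw)\le u(hw),\qquad\text{with equality if }v\ge0 .
\end{equation}
A \emph{bankruptcy rule} is an $S\in\cR$ with $S(\emptyset)=1$. It is
\emph{multiplicative} if $S(hw)=S(h)S(w)$ for all $h,w\in\cE$.
\end{definition}

Taking $w=\emptyset$ shows that $S$ is non-increasing along a history, so
$S\le1$. We read $S(h)$ as the probability of surviving $h$. Condition
\eqref{eq:rule} says that erasing a stretch of the record that follows a solvent
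moment never hurts, and changes nothing if the firm was solvent throughout the
stretch. Here are some examples.

\begin{enumerate}
\item \emph{Omega clocks.} Let $\omega:\reals\to[0,\infty]$ be Borel and zero on
$[0,\infty)$, and put $A(w)=\int_0^\zeta\omega(w(t))\diff t$. Let
$\xi\in[0,\infty]$ be independent of $\mathcal F_\infty$. Bankruptcy when $A$
exceeds $\xi$ gives $S(h)=\p(\xi\ge A(h))$. This is a rule because $A$ is
additive and non-negative. A unit exponential $\xi$ gives the multiplicative rule
$e^{-A}$, which we call the \emph{Omega model with intensity $\omega$}; it
contains the model of \cite{Mata}. With $\omega=\ind_{(-\infty,0)}$, the choice
$\xi=0$ is classical ruin and a constant $\xi=r>0$ is cumulative Parisian ruin.
\item \emph{Parisian delays of any law.} Take $S(h)=\prod_I\p(\xi\ge|I|)$, where
$I$ runs over the connected components of $\{t:h(t)<0\}$. This rule is
multiplicative.
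\item \emph{An unknown credit limit.} Take $S(h)=\p(\inf h\ge-\xi)$.
\item Products, mixtures and maxima of rules are rules.
\end{enumerate}

\subsection{Optimisation problem}
Fix a rule $S$ and a cost $\beta>0$. A strategy $\pi$ consists of stopping times
$0\le T_1\le T_2\le\cdots$, strictly increasing while finite, and
$\mathcal F_{T_n}$-measurable payments $z_n$. The controlled surplus is
$U_t=X_t-\sum_{T_n\le t}z_n$. As in \cite{Mata}, an admissible payment covers its
cost and leaves the surplus non-negative: $z_n\ge\beta$ and $U_{T_n}\ge0$ on
$\{T_n<\infty\}$. On that event $n\beta\le X_{T_n}$, so $T_n\to\infty$. The
surplus just before the payment is positive, so $h_n:=U[0,T_n)\in\cE$. We set
\[
v_\pi(x)=\e_x\Big[\sum_{n\ge1}e^{-qT_n}S(h_n)(z_n-\beta)\Big],\qquad
v_*(x)=\sup_\pi v_\pi(x).
\]
A strategy is \emph{optimal at $x$} if $v_\pi(x)=v_*(x)$, and \emph{optimal} if
this holds for every $x\in\reals$.

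\section{Scale functions}\label{sec:scale}
Let $\Phi>0$ solve $\psi(\Phi)=q$. The scale function $W$ vanishes on
$(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has
Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$. We use the following
facts from \cite[Chapter 8]{Kyp} and \cite{KKR}. The function $W$ is log-concave
on $(0,\infty)$, and $e^{-\Phi x}W(x)$ is non-decreasing with a finite positive
limit. For $b>0$, $x\le b$ and Borel $g\ge0$,
\begin{gather}
\e_x[e^{-q\tau_b}]=e^{\Phi(x-b)},\qquad
\e_x[e^{-q\tau_b};\tau_b<\rho]=\frac{W(x)}{W(b)},\label{eq:exit}\\
\e_x\int_0^{\tau_b}e^{-qt}g(X_t)\diff t
=\int_{-\infty}^b\big(e^{\Phi(x-b)}W(b-y)-W(x-y)\big)g(y)\diff y.\label{eq:res}
\end{gather}

\begin{definition}
\emph{Condition} (C) holds if at least one of the following does.
\begin{itemize}
\item[(C1)] $W\in C^1(0,\infty)$, and $W$ is convex on $(0,\infty)$.
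\item[(C2)] $W\in C^1(0,\infty)$, and $W'-\alpha W$ is convex on $(0,\infty)$ for
some $\alpha\in\reals$.
\end{itemize}
\end{definition}

\subsection{Scale functions with memory}
No payment is possible below $\beta$, so we use $\beta$ as a reference level. For
$u\in\cR$ and $h\in\cE$ define
\begin{align*}
Pu(x,h)&=\e_x\big[e^{-q\tau_\beta}u(hX[0,\tau_\beta))\big],&&x\le\beta,\\
N_bu(x,h)&=\e_x\big[e^{-q\rho}Pu(X_\rho,h);\rho<\tau_b\big],
&&0\le x\le b,\quad b\ge\beta .
\end{align*}
Both belong to $\cR$ as functions of $h$. Put
\begin{equation}\label{eq:Hdef}
H_u(x,h)=\begin{cases}Pu(x,h),&x\le\beta,\\[2pt]
\dfrac{W(x)}{W(\beta)}\big(u(h)-N_xu(\beta,h)\big),&x\ge\beta.\end{cases}
\end{equation}
This function is jointly measurable, $H_u(\beta,h)=u(h)$, and
\begin{equation}\label{eq:blind}
H_u(x,hvw)=H_u(x,hw)\qquad\text{if }v\ge0\text{ and }vw\in\cE .
\end{equation}
We also need the kernels
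\[
k_y(x)=\frac{W(x+y)}{W(\beta+y)}\quad(0\le y<\infty),\qquad
k_\infty(x)=e^{\Phi(x-\beta)} .
\]
For each $x\ge0$, the map $y\mapsto k_y(x)$ is continuous on the compact space
$[0,\infty]$.

\begin{lemma}\label{lem:mix}
Let $u\in\cR$, $h\in\cE$ and $H=H_u(\cdot,h)$. Then $e^{-\Phi x}H(x)$ is
non-decreasing on $\reals$, and there is a measure $\mu$ on $[0,\infty]$ of mass
$u(h)$ such that
\begin{equation}\label{eq:mix}
H(x)=\int_{[0,\infty]}k_y(x)\,\mu(\diff y),\qquad x\ge0 .
\end{equation}
Moreover $\mu([y,\infty])\ge H(-y)$ for $y>0$, and
\begin{equation}\label{eq:harm}
H(x)=\frac{W(x)}{W(b)}H(b)+N_bu(x,h),\qquad 0\le x\le b,\quad b\ge\beta .
\end{equation}
\end{lemma}

\begin{proof}
Write $f=Pu(\cdot,h)$ and $\tau=\tau_\beta$.

\emph{Step 1.} Let $T\le\tau$ be a stopping time. Apply \eqref{eq:rule} with
$v=X[0,T)$ and $w=X[T,\tau)$, and then the strong Markov property. This gives
\begin{equation}\label{eq:sub}
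f(x)\le\e_x[e^{-qT}f(X_T)],\qquad\text{with equality if }T\le\rho .
\end{equation}
Taking $T=\tau_y$ with $x\le y\le\beta$ shows that $e^{-\Phi x}f(x)$ is
non-decreasing on $(-\infty,\beta]$. In particular $f$ is non-decreasing and has
at most countably many discontinuities.

\emph{Step 2.} Adjoin an independent Poisson process of rate $n$. Let
$\eta_1<\eta_2<\cdots$ be those of its arrival times at which $X<0$, equal to
$\infty$ once there are no more. Put
\[
f_n(x)=\e_x\big[e^{-q(\eta_1\wedge\tau)}f(X_{\eta_1\wedge\tau})\big],
\qquad x\le\beta .
\]
Then $f_n$ is bounded, and $g_n:=f_n-f\ge0$ by \eqref{eq:sub}. Also
\[
f_n(x)=u(h)\e_x[e^{-q\tau};\tau<\eta_1]
+\e_x\big[e^{-q\eta_1}(f_n-g_n)(X_{\eta_1});\eta_1<\tau\big].
\]
Iterating this identity and using $\eta_j\to\infty$, we get
\begin{align*}
f_n(x)&=u(h)k_\infty(x)
-\e_x\sum_{j\ge1}e^{-q\eta_j}g_n(X_{\eta_j})\ind_{\{\eta_j<\tau\}}\\
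&=u(h)k_\infty(x)-n\,\e_x\int_0^\tau e^{-qt}g_n(X_t)\ind_{\{X_t<0\}}\diff t\\
&=u(h)k_\infty(x)-\int_{(0,\infty)}\big(k_\infty(x)-k_y(x)\big)\mu_n(\diff y).
\end{align*}
The last line is \eqref{eq:res}, with $\mu_n(\diff y)=ng_n(-y)W(\beta+y)\diff y$.
Its integrand is non-negative, and equals $k_\infty(x)$ when $y<-x$. Since
$f_n\ge0$, we have $\mu_n((0,-x))\le u(h)$ for every $x<0$. We may therefore add
an atom at $\infty$ so that $\mu_n$ has mass exactly $u(h)$. Then the function
$F_n=\int k_y\,\mu_n(\diff y)$, defined on $\reals$, equals $f_n$ on
$(-\infty,\beta]$.

By \eqref{eq:exit}, shifted by $y$, and the strong Markov property,
\begin{equation}\label{eq:kharm}
k_y(x)=\frac{W(x)}{W(b)}k_y(b)+\e_x[e^{-q\rho}k_y(X_\rho);\rho<\tau_b]
\end{equation}
for $0\le x\le b$, $b\ge\beta$ and $y\in[0,\infty]$. Hence
\begin{equation}\label{eq:Fn}
F_n(x)=\frac{W(x)}{W(b)}F_n(b)+\e_x[e^{-q\rho}f_n(X_\rho);\rho<\tau_b].
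\end{equation}

\emph{Step 3.} We claim that $f_n(X_\rho)\to f(X_\rho)$ $\p_x$-a.s.\ on
$\{\rho<\infty\}$, for $x\ge0$. If $z<0$, then $\eta_1\to0$ in
$\p_z$-probability. So $f_n(z)\to f(z)$ at every continuity point $z<0$ of $f$.
The law of $X_\rho$ has no atom in $(-\infty,0)$, by the compensation formula and
the absolute continuity in \eqref{eq:res}. If it has an atom at $0$, then $0$ is
regular for $(-\infty,0)$, by the strong Markov property at $\rho$ and the
zero--one law. In that case $\eta_1\to0$ in $\p_0$-probability, so
$f_n(0)\to f(0-)$. Since $f(0-)\le f(0)\le f_n(0)$, this limit is $f(0)$. The
claim follows.

Along a subsequence, $\mu_n$ converges weakly on $[0,\infty]$ to some $\mu$ of
mass $u(h)$. Then $F_n\to F:=\int k_y\,\mu(\diff y)$ on $[0,\infty)$. By bounded
convergence in \eqref{eq:Fn}, $F$ satisfies \eqref{eq:harm}, and $F(\beta)=u(h)$.
Taking $x=\beta$ there gives $F=H$ on $[\beta,\infty)$. Taking $b=\beta$, and
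using the equality in \eqref{eq:sub} with $T=\rho\wedge\tau$, gives $F=H$ on
$[0,\beta]$. This proves \eqref{eq:mix} and \eqref{eq:harm}. It also shows that
$e^{-\Phi x}H(x)$ is non-decreasing on $[0,\infty)$. Finally,
$H(-y)\le f_n(-y)\le\mu_n([y,\infty])$, and this bound passes to $\mu$ because
$[y,\infty]$ is closed.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $u\in\cR$, $h\in\cE$, $x\in\reals$, and let $T$ be a stopping time with
$X_T>0$ on $\{T<\infty\}$. Then
\[
\e_x\big[e^{-qT}H_u(X_T,hX[0,T))\big]\le H_u(x,h),
\]
with equality if $T\le\tau_b$ for some $b\ge x\vee\beta$.
\end{lemma}

\begin{proof}
Fix $b\ge\beta$. For $x\le b$ let
$J(x,h)=\e_x[e^{-q\tau_b}H_u(b,hX[0,\tau_b))]$ and $\Delta=H_u-J$. This
difference is bounded on $(-\infty,b]\times\cE$; write $\|\Delta\|$ for its
supremum norm. The strong Markov property at $\tau_\beta$ gives
\[
\Delta(x,h)=\e_x[e^{-q\tau_\beta}\Delta(\beta,hX[0,\tau_\beta))],\qquad x\le0,
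\]
so $|\Delta(x,h)|\le e^{-\Phi\beta}\|\Delta\|$ for $x\le0$. The strong Markov
property at $\rho$, with \eqref{eq:blind} and \eqref{eq:harm}, gives
\[
\Delta(x,h)=\e_x[e^{-q\rho}\Delta(X_\rho,h);\rho<\tau_b],\qquad0\le x\le b .
\]
Thus $\|\Delta\|\le e^{-\Phi\beta}\|\Delta\|$, and $H_u=J$. Restricting the
expectation that defines $J$ to $\{T\le\tau_b\}$ and conditioning on
$\mathcal F_T$, we obtain
\[
H_u(x,h)\ge\e_x\big[e^{-qT}H_u(X_T,hX[0,T));T\le\tau_b\big],
\]
with equality if $T\le\tau_b$ a.s. For general $T$, let $b\to\infty$.
\end{proof}

\begin{lemma}\label{lem:shape}
Assume {\rm(C)}. Let $u\in\cR$, $u(h)>0$ and $H=H_u(\cdot,h)$. Then
$H\in C^1(0,\infty)$, $H'\ge\Phi H>0$ on $(0,\infty)$, and $H'(x)\to\infty$ as
$x\to\infty$. Under {\rm(C1)}, $H'$ is non-decreasing. Under {\rm(C2)}, there are
$0\le a_1\le a_2<\infty$ such that $H'$ is strictly decreasing on $(0,a_1)$,
constant on $(a_1,a_2)$ and strictly increasing on $(a_2,\infty)$.
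\end{lemma}

\begin{proof}
By log-concavity, $W'/W$ is bounded on $[\eps,\infty)$ for each $\eps>0$. So we
may differentiate \eqref{eq:mix} under the integral, and $H\in C^1(0,\infty)$.
Monotonicity of $e^{-\Phi x}H(x)$ gives $H'\ge\Phi H$ and $H'\to\infty$. Under
(C1) every $k_y$ is convex, and so is $H$.

Under (C2), $k_y'''-\alpha k_y''\ge0$ in the sense of distributions on
$(0,\infty)$ for finite $y$. Letting $y\to\infty$ gives the same for $k_\infty$.
Therefore $(e^{-\alpha x}H'')'\ge0$, which means that $e^{-\alpha x}H''$ is a
non-decreasing function. It is eventually positive because $H'\to\infty$.
\end{proof}

\section{Double barrier strategies}\label{sec:barrier}
Let $\cC=\{(c_1,c_2):c_1\ge0,\ c_2\ge c_1+\beta\}$. A \emph{barrier map} is a
measurable $c:\cE\to\cC$ with $c(hv)=c(h)$ whenever $v\in\cE$ and $v\ge0$. The
associated \emph{double barrier strategy} is defined recursively. Put $T_0=0$,
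let $\widehat U$ be the surplus with only the first $n-1$ payments deducted, and
set
\begin{equation}\label{eq:trigger}
T_n=\inf\big\{t\ge T_{n-1}:\widehat U_t>0,\
\widehat U_t\ge c_2(\widehat U[0,t))\big\},\qquad
z_n=\widehat U_{T_n}-c_1(h_n).
\end{equation}
Each $T_n$ is the debut of a progressive set, hence a stopping time. The barriers
are locally constant while the surplus is positive. So the infimum is attained
when finite, the finite $T_n$ with $n\ge1$ are strictly increasing, and the
strategy is admissible. Since there are no upward jumps,
$\widehat U_{T_n}=c_2(h_n)$ whenever $0<T_n<\infty$. We call the strategy
\emph{fixed} if $c$ is constant. These are the $(c_1,c_2)$ strategies of
\cite{L09,Mata}.

\subsection{Performance until the first visit below zero}
Suppose the firm starts at $\beta$ with history $h$, uses the pair $c\in\cC$
until it first goes below zero, and then receives $Pu(\cdot,h)$. This motivates
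the definition
\[
Q_cu(h)=N_{c_2}u(\beta,h)+\frac{W(\beta)}{W(c_2)-W(c_1)}
\Big(S(h)(c_2-c_1-\beta)+N_{c_2}u(c_1,h)\Big).
\]
Clearly $Q_cu\in\cR$. Substituting \eqref{eq:harm} gives
\begin{equation}\label{eq:Qc}
Q_cu(h)=u(h)+W(\beta)\,
\frac{S(h)(c_2-c_1-\beta)-H_u(c_2,h)+H_u(c_1,h)}{W(c_2)-W(c_1)} .
\end{equation}

\begin{proposition}\label{prop:fix}
The operator $Qu=\sup_{c\in\cC}Q_cu$ is a contraction of $\cR$ in the supremum
norm, with constant $e^{-\Phi\beta}$. Let $u^*$ be its fixed point and
$H=H_{u^*}$. Then
\begin{equation}\label{eq:Hineq}
H(x,h)-H(y,h)\ge S(h)(x-y-\beta),\qquad 0\le y\le x,\quad h\in\cE .
\end{equation}
If $S(h)>0$, equality holds for some $(y,x)\in\cC$. If $S(h)=0$, then
$H(\cdot,h)=0$. Moreover $u^*\ge\eps_0S$, where $\eps_0=\beta W(\beta)/W(2\beta)$.
\end{proposition}

\begin{proof}
If $G\ge0$ and $e^{-\Phi x}G(x)$ is non-decreasing, then for $c\in\cC$
\begin{equation}\label{eq:growth}
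G(c_2)-G(c_1)\ge(1-e^{-\Phi\beta})G(c_2)
\ge(1-e^{-\Phi\beta})G(\beta)e^{\Phi(c_2-\beta)} .
\end{equation}
With $G=W$ this shows that $Q0$ is bounded. Since $X_\rho\le0$, \eqref{eq:exit}
gives
\[
|N_bu(x,h)-N_b\tilde u(x,h)|\le
e^{-\Phi\beta}\|u-\tilde u\|\Big(1-\frac{W(x)}{W(b)}\Big).
\]
We also have
\[
1-\frac{W(\beta)}{W(c_2)}
+\frac{W(\beta)}{W(c_2)-W(c_1)}\Big(1-\frac{W(c_1)}{W(c_2)}\Big)=1 .
\]
Hence each $Q_c$, and so also $Q$, has Lipschitz constant at most
$e^{-\Phi\beta}$. By \eqref{eq:Qc}, $Q_cu(h)$ is continuous in $c$, so the
supremum can be taken over a countable set. The class $\cR$ is closed under
bounded countable suprema and under uniform limits. Thus $Q$ maps $\cR$ into
itself, and $u^*=\lim_nQ^n0$ is its unique fixed point. Taking $c=(0,2\beta)$
gives $u^*\ge\eps_0S$.

For $u=u^*$, the supremum over $\cC$ of the fraction in \eqref{eq:Qc} is zero.
This gives \eqref{eq:Hineq} when $x-y\ge\beta$, and otherwise \eqref{eq:Hineq}
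follows from monotonicity. Suppose $u^*(h)>0$. Use \eqref{eq:growth} with
$G=H(\cdot,h)$, together with $W(c_2)=O(e^{\Phi c_2})$. For large $c_2$ the
fraction then stays below a negative constant, uniformly in $c_1$. So the
supremum is attained. At a maximiser
$S(h)(c_2-c_1-\beta)=H(c_2,h)-H(c_1,h)>0$, which forces $S(h)>0$. Consequently
$S(h)=0$ implies $u^*(h)=0$, and then $H(\cdot,h)=0$ by Lemma~\ref{lem:mix}.
\end{proof}

From now on $H=H_{u^*}$, and a prime denotes differentiation in $x$.

\subsection{A candidate optimal strategy}
\begin{proposition}\label{prop:cand}
Assume {\rm(C)}. If $S(h)>0$, then $\{x>0:H'(x,h)<S(h)\}$ is an interval
$(c_1^*(h),c_2^*(h))$ of length greater than $\beta$, and
\begin{equation}\label{eq:area}
\int_0^\infty\Big(1-\frac{H'(x,h)}{S(h)}\Big)^+\diff x=\beta .
\end{equation}
With $c^*(h)=(0,2\beta)$ when $S(h)=0$, the map $c^*$ is a bounded barrier map.
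If $h,\tilde h\in\cE$ and $\lambda>0$ satisfy $S(hw)=\lambda S(\tilde hw)$ for
all $w\in\cE$, then $H(\cdot,h)=\lambda H(\cdot,\tilde h)$ and
$c^*(h)=c^*(\tilde h)$.
\end{proposition}

\begin{proof}
A pair giving equality in \eqref{eq:Hineq} shows that the integral in
\eqref{eq:area} is at least $\beta$. By Lemma~\ref{lem:shape} the set is a
bounded open interval, and its length exceeds $\beta$ because $H'>0$. Applying
\eqref{eq:Hineq} to its endpoints gives \eqref{eq:area}. The endpoints are the
infimum and supremum of the rationals in the set, so they are measurable in $h$.
By \eqref{eq:rule} and \eqref{eq:blind}, $c^*$ is a barrier map. It is bounded
because, when $S(h)>0$,
\[
S(h)=H'(c_2^*,h)\ge\Phi H(c_2^*,h)\ge\Phi\eps_0S(h)e^{\Phi(c_2^*-\beta)} .
\]
For the last assertion, the property ``$u(hw)=\lambda u(\tilde hw)$ for all
$w\in\cE$'' holds for $u=0$ and is preserved by $Q$. So it holds for $u^*$, and
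\eqref{eq:Hdef} gives the claim.
\end{proof}

Under (C), let $\pi^*$ be the double barrier strategy with map $c^*$, and put
\begin{equation}\label{eq:V}
V(x,h)=\begin{cases}H(x,h),&x\le c_2^*(h),\\
H(c_2^*(h),h)+S(h)\big(x-c_2^*(h)\big),&x>c_2^*(h).\end{cases}
\end{equation}
Then $0\le V\le H$.

\section{Verification of optimality}\label{sec:verif}
Condition (C) is assumed in this section. The rule $S$ may be discontinuous, so
we argue with stopping times instead of It\^o's formula.

\begin{lemma}\label{lem:pay}
For $0\le y\le x$ we have $V(x,h)-V(y,h)\ge S(h)(x-y-\beta)$. If $S(h)>0$,
equality holds exactly when $y=c_1^*(h)$ and $x\ge c_2^*(h)$.
\end{lemma}

\begin{proof}
If $S(h)=0$, both sides vanish. Otherwise, by Lemma~\ref{lem:shape}, the function
$S(h)-V'(\cdot,h)$ is negative on $(0,c_1^*)$, positive on $(c_1^*,c_2^*)$ and
zero beyond. By \eqref{eq:area}, its integral over $(c_1^*,c_2^*)$ is
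$\beta S(h)$.
\end{proof}

\begin{lemma}\label{lem:super}
Let $T$ be a stopping time with $X_T>0$ on $\{T<\infty\}$. Then
\[
\e_x\big[e^{-qT}V(X_T,hX[0,T))\big]\le V(x,h).
\]
The inequality is strict if {\rm(C2)} holds, $S(h)>0$, $x>c_2^*(h)$ and
$\p_x(T>0)>0$.
\end{lemma}

\begin{proof}
If $S(h)=0$ or $x\le c_2^*(h)$, then $V(x,h)=H(x,h)$, and the claim follows from
$V\le H$ and Lemma~\ref{lem:mart}. Otherwise put
\[
\lambda=S(h)/H'(x,h)\in(0,1],\qquad \ell=V(x,h)-\lambda H(x,h).
\]
The function $H(\cdot,h)$ is non-decreasing on $\reals$, and $H'(\cdot,h)$ is
non-decreasing beyond $c_2^*(h)$. So $(V-\lambda H)(\cdot,h)$ is non-decreasing
on $(-\infty,x]$ and non-increasing on $[x,\infty)$. Hence
\begin{equation}\label{eq:tangent}
V(\cdot,h)\le\lambda H(\cdot,h)+\ell,\qquad
\ell\ge(1-\lambda)H(c_2^*(h),h)\ge0 .
\end{equation}
Write $h_T=hX[0,T)$. On $\{T\le\rho\}$, the functions $V(\cdot,h_T)$ and
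$H(\cdot,h_T)$ equal $V(\cdot,h)$ and $H(\cdot,h)$, so \eqref{eq:tangent}
applies. On $\{\rho<T\}$ we use $V\le H$. This gives
\begin{align*}
\e_x[e^{-qT}V(X_T,h_T)]\le{}&\lambda\e_x[e^{-qT}H(X_T,h_T)]
+\ell\,\e_x[e^{-qT};T\le\rho]\\
&+(1-\lambda)\e_x[e^{-qT}H(X_T,h_T);\rho<T].
\end{align*}
In the last term, erase $X[0,\rho)$ by \eqref{eq:blind} and apply
Lemma~\ref{lem:mart} to the process restarted at $\rho$. The term is then at most
\[
(1-\lambda)\e_x[e^{-q\rho}H(X_\rho,h);\rho<T]\le\ell\,\e_x[e^{-q\rho};\rho<T].
\]
Using Lemma~\ref{lem:mart} for the first term as well, we find
\[
\e_x[e^{-qT}V(X_T,h_T)]\le\lambda H(x,h)+\ell\,\e_x[e^{-q(T\wedge\rho)}]
\le V(x,h).
\]
Under (C2) we have $\lambda<1$ by Lemma~\ref{lem:shape}, so $\ell>0$. Since
$\rho>0$, the last inequality is then strict unless $T=0$ a.s.
\end{proof}

By the strong Markov property, Lemmas~\ref{lem:mart} and~\ref{lem:super} also
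hold conditionally for the process restarted at a stopping time, with $x$ and $h$
measurable at that time.

\begin{theorem}\label{thm:verif}
Under {\rm(C)}, the strategy $\pi^*$ is optimal and $v_*=V(\cdot,\emptyset)$.
Under {\rm(C2)}, any strategy that is optimal at some $x$ makes, $\p_x$-a.s., the
same payments as $\pi^*$ for as long as the survival probability $S$ is positive.
\end{theorem}

\begin{proof}
Let $\pi$ be admissible. Put $Y_0=V(x,\emptyset)$ and, for $n\ge1$,
\[
Y_n^-=e^{-qT_n}V(U_{T_n}+z_n,h_n),\qquad Y_n=e^{-qT_n}V(U_{T_n},h_n).
\]
Lemmas~\ref{lem:super} and~\ref{lem:pay} give
\begin{equation}\label{eq:tele}
\e_xY_{n-1}\ge\e_xY_n^-,\qquad Y_n^-\ge Y_n+e^{-qT_n}S(h_n)(z_n-\beta).
\end{equation}
Summing over $n$ and using $Y_n\ge0$, we get $v_\pi(x)\le V(x,\emptyset)$.

For $\pi^*$, the second inequality is an equality by Lemma~\ref{lem:pay}. So is
the first. This is trivial for a payment at time $0$. In every other case $V=H$
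at both ends of the waiting period. That period ends no later than the first
passage at a fixed level $b\ge\sup c_2^*$, so the equality in
Lemma~\ref{lem:mart} applies. Finally
\[
\e_xY_n\le\|u^*\|\frac{W(b)}{W(\beta)}\,\e_x[e^{-qT_n}]\longrightarrow0 .
\]
Hence $v_{\pi^*}(x)=V(x,\emptyset)$.

Now assume (C2) and let $\pi$ be optimal at $x$. Then equality holds throughout
\eqref{eq:tele}, almost surely in the second part. Fix $n$. Let $\widehat U$ be
the surplus with the first $n-1$ payments of $\pi$ deducted, and let $\theta$ be
the time that \eqref{eq:trigger} prescribes for $\widehat U$ and $c^*$. On
$\{T_n<\infty,\ S(h_n)>0\}$, Lemma~\ref{lem:pay} shows that $\theta\le T_n$ and
$U_{T_n}=c_1^*(h_n)$.

It remains to exclude waiting beyond $\theta$. For rational $t$ let
\[
B_t=\big\{T_{n-1}<t<T_n,\ \widehat U_t>0,\
\widehat U_t>c_2^*(\widehat U[0,t)),\ S(\widehat U[0,t))>0\big\}.
\]
Let $T'$ be the stopping time equal to $t$ on $B_t$ and to $T_n$ elsewhere. Apply
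Lemma~\ref{lem:super} from $T_{n-1}$ to $T'$, and again from $T'$ to $T_n$. The
second application is strict on $B_t$, so $\p_x(B_t)=0$. On
$\{\theta<T_n,\ S(\widehat U[0,\theta))>0\}$ some $B_t$ occurs almost surely,
because $0$ is regular for $(0,\infty)$ and the paths are right-continuous. This
event is therefore null. Induction on $n$ completes the proof.
\end{proof}

\section{The exact condition for optimality of double barriers}\label{sec:main}
Under (C), and for $S(h)>0$, define
\[
B_h(\lambda)=\int_0^\infty\big(1-H'(x,h)/\lambda\big)^+\diff x,\qquad
\beta_{\max}(h)=B_h\big(H'(0+,h)\big),
\]
with $B_h(0)=0$ and $B_h(\infty)=\infty$.

\begin{theorem}\label{thm:main}
Let $X$ be an SNLP and $q>0$. The following are equivalent.
\begin{enumerate}
\item Condition {\rm(C)} holds.
\item For every bankruptcy rule and every $\beta>0$, some double barrier strategy
is optimal.
\item For every multiplicative bankruptcy rule and every $\beta>0$, some fixed
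double barrier strategy is optimal.
\item For every $\beta>0$ and every Omega model whose intensity is continuous
with compact support in $(-\infty,0)$, some fixed double barrier strategy is
optimal.
\end{enumerate}
When these hold, $\pi^*$ is optimal, $v_*=V(\cdot,\emptyset)$, and for $S(h)>0$
\[
c_1^*(h)=0\quad\Longleftrightarrow\quad\beta\ge\beta_{\max}(h).
\]
Under {\rm(C2)}, $\pi^*$ is the only optimal strategy, in the sense of
Theorem~\ref{thm:verif}.
\end{theorem}

The missing implication is necessity, which takes three lemmas. Let $\cM$ be the
set of non-zero functions
\begin{equation}\label{eq:M}
G(x)=a_0e^{\Phi x}+\int_0^\infty W(x+y)g(y)\diff y,\qquad x\in\reals,
\end{equation}
with $a_0\ge0$ and $0\le g\in C_c^\infty(0,\infty)$. Each $G\in\cM$ is smooth,
satisfies $G'\ge\Phi G>0$ on $[0,\infty)$, and has $G'\to\infty$. The set $\cM$
is closed under sums, positive multiples and the shifts $G\mapsto G(\cdot+a)$,
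$a\ge0$.

\begin{lemma}\label{lem:bump}
If {\rm(C)} fails, there are $G\in\cM$ and $p>0$ with $G''(p)=0$ and $G'''(p)<0$.
\end{lemma}

\begin{proof}
Suppose there are none. Let $W_\eps\in\cM$ have $a_0=0$ and a probability density
$g$ supported in $(0,\eps)$. Then $W_\eps\to W$ locally uniformly on
$(0,\infty)$. Put $\varphi=W_\eps''$ on $(0,\infty)$. It is positive somewhere,
and by assumption $\varphi'\ge0$ at its zeros.

Suppose $\varphi(s)<0<\varphi(t)$. With $p=s\wedge t$, the function
\[
G(x)=\varphi(t)W_\eps(x+s-p)-\varphi(s)W_\eps(x+t-p)
\]
belongs to $\cM$ and has $G''(p)=0$. So $G'''(p)\ge0$, that is,
\[
\frac{\varphi'(s)}{\varphi(s)}\le\frac{\varphi'(t)}{\varphi(t)} .
\]
Thus either $W_\eps$ is convex on $(0,\infty)$, or
$\alpha_\eps=\sup\{\varphi'(s)/\varphi(s):\varphi(s)<0\}$ is finite and
\begin{equation}\label{eq:aeps}
W_\eps'''\ge\alpha_\eps W_\eps''\quad\text{on }(0,\infty).
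\end{equation}

If $W_\eps$ is convex along a sequence $\eps\to0$, then $W$ is convex. Otherwise
choose a sequence with $\alpha_\eps\to\alpha\in[-\infty,\infty]$. Pass to the
limit in \eqref{eq:aeps} in the sense of distributions, dividing first by
$|\alpha_\eps|$ if $\alpha$ is infinite. If $\alpha=+\infty$, then $W$ is
concave, contrary to its exponential growth. If $\alpha=-\infty$, then $W$ is
convex. If $\alpha$ is finite, the distribution $W'-\alpha W$ is a convex
function. It is then continuous, so $W\in C^1(0,\infty)$ and (C2) holds. Finally,
a positive function that is both convex and log-concave has equal one-sided
derivatives and is $C^1$. So convexity of $W$ gives (C1). In all cases (C) holds.
\end{proof}

\begin{lemma}\label{lem:wells}
If {\rm(C)} fails, there are $G\in\cM$ with $a_0>0$ and $0<p<b$ such that, with
$m=\min_{[0,\infty)}G'$,
\begin{equation}\label{eq:wells}
m<\min_{[p,\infty)}G',\qquad \frac{G(p)}m-p<\frac{G(b)}{G'(b)}-b .
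\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bump} and a shift, there are $G\in\cM$ and $p>0$ with
$G'(p)>G'(0)$ and $G'(p)>m_+:=\min_{[p,\infty)}G'$. We first arrange that $G'$
attains its minimum over $[0,\infty)$ on both sides of $p$, but not at $p$.

If $\min_{[0,p]}G'<m_+$, shift the origin to the last point of $[0,p]$ at which
$G'\le m_+$, and relabel $p$. Otherwise consider $G_t=G+te^{\Phi x}$. The
difference $\min_{[0,p]}G_t'-\min_{[p,\infty)}G_t'$ is continuous in $t\ge0$,
non-negative at $t=0$, and negative for large $t$. Replace $G$ by $G_t$ at a zero
of this difference. The point $p$ is not a minimiser, since $G_t'(p)>G_t'(0)$.

Let $b>p$ be a minimiser of $G'$. The second inequality in \eqref{eq:wells} now
holds, because $\int_p^b(G'/m-1)\diff x>0$. It persists when we add
$\eps e^{\Phi x}$ to $G$ with $\eps>0$ small. There is a minimiser to the left of
$p$, so this addition also gives the first inequality.
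\end{proof}

\begin{lemma}\label{lem:fail}
If {\rm(C)} fails, there are $\beta>0$ and a continuous intensity with compact
support in $(-\infty,0)$ such that no double barrier strategy, fixed or not, is
optimal in the Omega model.
\end{lemma}

\begin{proof}
Take $G,p,b,m$ from Lemma~\ref{lem:wells}, with $g$ as in \eqref{eq:M}. Since
$a_0>0$, $G$ is positive on $\reals$, and we may set $\omega(x)=g(-x)/G(x)$. By
\eqref{eq:res}, for $r>0$ and $x\le r$,
\[
G(x)=G(r)\e_x[e^{-q\tau_r}]-\e_x\int_0^{\tau_r}e^{-qt}(\omega G)(X_t)\diff t .
\]
So $e^{-qt}G(X_t)-\int_0^te^{-qs}(\omega G)(X_s)\diff s$, stopped at $\tau_r$, is
a martingale. By integration by parts, $e^{-qt-A(X[0,t))}G(X_t)$ stopped at
$\tau_r$ is a bounded martingale. Without stopping it is a non-negative
supermartingale.

For $c\in\cC$ put
\[
R(c)=\frac{c_2-c_1-\beta}{G(c_2)-G(c_1)},\qquad D(c)=R(c)G(c_1)-c_1-\beta,
\qquad K=\sup_{\cC}R .
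\]
Optional stopping gives
$\e_x[e^{-q\tau_{c_2}-A(X[0,\tau_{c_2}))}]=G(x)/G(c_2)$ for $x\le c_2$. Summing a
geometric series, as in \cite[Proposition 4.1]{Mata}, the fixed strategy $c$ has
value $R(c)G(x)$ for $x\le c_2$ and $x+D(c)$ for $x\ge c_2$.

We have $R(c)\le1/\min_{[c_1,c_2]}G'$, so $K\le1/m$. Also
$R(y,y+\sqrt\beta)\to1/G'(y)$ as $\beta\to0$, for each $y\ge0$. By
\eqref{eq:wells} we can therefore fix $\beta$ so small that, with
$\tilde c=(b,b+\sqrt\beta)$,
\begin{equation}\label{eq:small}
\sup_{c\in\cC,\ c_1\ge p}R(c)<K,\qquad \frac{G(p)}m-p<D(\tilde c).
\end{equation}

The inequalities \eqref{eq:tele} hold with $KS(h)G(x)$ in place of $V(x,h)$, by
the supermartingale property and the definition of $K$. Hence $v_*\le KG$. The
values of the fixed strategies then show that $v_*(\beta)=KG(\beta)$.

Suppose a double barrier strategy $\pi$ with map $c$ is optimal, and let
$d=c(\emptyset)$. Start at $\beta$. With positive probability the surplus reaches
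$d_2$ before going below zero, and is then cut to $d_1$. Optimality forces
equality in \eqref{eq:tele} at this payment, so $R(d)=K$. By \eqref{eq:small},
$d_1<p$. Now start at $x\ge d_2\vee\tilde c_2$. The strategy pays down to $d_1$
at once, and \eqref{eq:tele} bounds all later income by $KG(d_1)$. Since
$G(y)/m-y$ is non-decreasing on $[0,\infty)$,
\[
v_\pi(x)\le x-d_1-\beta+KG(d_1)\le x+\frac{G(p)}m-p<x+D(\tilde c).
\]
So the fixed strategy $\tilde c$ does strictly better at $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:verif} gives (1)$\Rightarrow$(2), the formula for $v_*$ and the
uniqueness. If $S$ is multiplicative, Proposition~\ref{prop:cand} gives
$c^*(h)=c^*(\emptyset)$ whenever $S(h)>0$. Payments made after $S$ has vanished
are worth nothing, so (1)$\Rightarrow$(3). Clearly (3)$\Rightarrow$(4). By
Lemma~\ref{lem:fail}, each of (2) and (4) implies (1).

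By Lemma~\ref{lem:shape}, $c_1^*(h)=0$ if and only if $H'(0+,h)\le S(h)$. The
function $B_h$ is non-decreasing, and strictly increasing where it is positive.
Since $B_h(S(h))=\beta>0$ by \eqref{eq:area}, the inequality $H'(0+,h)\le S(h)$
is equivalent to $\beta_{\max}(h)\le\beta$.
\end{proof}

\begin{remark}\label{rem:mult}
Assume (C) and let $S$ be multiplicative. Then $H(x,h)=S(h)H(x,\emptyset)$, and
Lemma~\ref{lem:mart} gives
\[
\frac{H(x,\emptyset)}{H(b,\emptyset)}=\e_x\big[e^{-q\tau_b}S(X[0,\tau_b))\big],
\qquad b\ge x\vee\beta .
\]
So $H(\cdot,\emptyset)$ depends on $\beta$ only through a constant factor, and
$\beta_{\max}$ does not depend on $\beta$. In the setting of \cite{Mata},
$H(\cdot,\emptyset)$ is a multiple of the scale function $\mathcal H^{\omega_q}$
of \cite{LP}, and our criterion for $c_1^*=0$ is the one found there. With
Proposition~\ref{prop:C}(1) below, this recovers \cite[Theorem 6.1]{Mata}. For
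other rules, $\beta_{\max}(h)$ may depend on $\beta$.
\end{remark}

\begin{remark}
The intensity in Lemma~\ref{lem:fail} is not monotone. We do not claim that (C)
is necessary if only non-increasing intensities are considered, or for any one
given rule.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Processes satisfying the condition}
\begin{proposition}\label{prop:C}
Condition {\rm(C2)} holds in each of the following cases.
\begin{enumerate}
\item The tail $x\mapsto\nu(x,\infty)$ is log-convex.
\item We have $\sigma>0$ and $\int(1\wedge z)\nu(\diff z)<\infty$. With
$\delta=\gamma+\int_{(0,1]}z\,\nu(\diff z)$ and $\kappa=2\delta/\sigma^2$, either
$\kappa\le0$ or
\begin{equation}\label{eq:vol}
\int_0^\infty\min\{e^{\kappa z}-1,\ \kappa/\Phi\}\,\nu(\diff z)\le q .
\end{equation}
\end{enumerate}
For fixed $\gamma$, $q$ and $\nu$ with $\int(1\wedge z)\nu(\diff z)<\infty$, case
{\rm(2)} applies for all large $\sigma$.
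\end{proposition}

\begin{proof}
In case (1), $W$ has a log-convex derivative on $(0,\infty)$ by
\cite[Theorem 1.2]{LR}. Take $\alpha=0$.

In case (2), $W(0)=0$ and $W\in C^2(0,\infty)$ because $\sigma>0$; see
\cite{KKR}. Set $W'=0$ on $(-\infty,0)$. Comparing Laplace transforms gives
\[
F(x):=\tfrac12\sigma^2\big(W'(x)+\kappa W(x)\big)
=1+\int_0^x\big(q+\nu(y,\infty)\big)W(x-y)\diff y .
\]
Therefore
\[
F'(x)=qW(x)+\int_0^\infty\big(W(x)-W(x-z)\big)\nu(\diff z)\ge0 .
\]
So both $W'+\kappa W$ and $e^{\kappa x}W'$ are non-decreasing. The second fact
gives $W'(x-z)\le e^{\kappa z}W'(x)$. If $\kappa>0$, the first fact and
$W\le W'/\Phi$ give $W'(x-z)\le(1+\kappa/\Phi)W'(x)$. Let $I$ be the integral in
\eqref{eq:vol} if $\kappa>0$, and $I=0$ otherwise. For $0<x_1<x_2$ we obtain
\[
F'(x_2)-F'(x_1)\ge(q-I)\big(W(x_2)-W(x_1)\big)\ge0 .
\]
Thus $F$ is convex, which is (C2) with $\alpha=-\kappa$.

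Finally let $\delta>0$ and $\sigma\to\infty$. From
$q\le\frac12\sigma^2\Phi^2+\delta\Phi$ we get $\sigma^2\Phi\to\infty$. So
$\kappa\to0$ and $\kappa/\Phi\to0$. The integrand in \eqref{eq:vol} is eventually
bounded by $\min\{e^z-1,1\}$, and $I\to0$ by dominated convergence.
\end{proof}

Case (2) places no restriction on the shape of the claim distribution. For
example, with $\delta>0$ and claims of size one arriving at rate $\lambda$, it
suffices that $\sigma^2\ge2\delta/\log(1+q/\lambda)$. In the other direction, (C)
fails if $X$ has bounded variation and $\nu$ has an atom, because $W$ is then not
$C^1$ \cite{KKR}.

\subsection{Bounds when the tail is log-convex}
Let $(c_1^\circ,c_2^\circ)$ be the optimal pair for classical ruin. Let
$c^\infty>0$ solve $c-(1-e^{-\Phi c})/\Phi=\beta$. By Remark~\ref{rem:mult},
$H(\cdot,\emptyset)$ is a multiple of $W$ for classical ruin, and a multiple of
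$e^{\Phi x}$ for the rule $S\equiv1$. By \eqref{eq:area}, the optimal pair for
$S\equiv1$ is $(0,c^\infty)$. Each bound below is therefore attained.

\begin{proposition}\label{prop:bounds}
Suppose the tail of $\nu$ is log-convex. For every rule $S$ and every $h$ with
$S(h)>0$,
\[
0\le c_1^*(h)\le c_1^\circ,\qquad c^\infty\le c_2^*(h)\le c_2^\circ .
\]
\end{proposition}

\begin{proof}
Let $\varphi_1,\varphi_2$ be two functions of the form $H'(\cdot,h)/S(h)$,
possibly for different rules, and write $\{\varphi_i<1\}=(l_i,r_i)$. We claim
that if $\varphi_2/\varphi_1$ is non-decreasing, then $l_2\le l_1$ and
$r_2\le r_1$.

If $r_2>r_1$, pick $x\in(l_2\vee r_1,r_2)$. Then $\varphi_2(x)<1\le\varphi_1(x)$,
so $\varphi_2<\varphi_1$ on $(0,x]\supset(l_1,r_1)$. If $l_2>l_1$, pick
$x\in(l_1,l_2\wedge r_1)$. Then $\varphi_1(x)<1\le\varphi_2(x)$, so
$\varphi_1<\varphi_2$ on $[x,\infty)\supset(l_2,r_2)$. Either conclusion
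contradicts the fact that both functions satisfy \eqref{eq:area}.

Since $W'$ is log-convex, $W'(x+y)/W'(x)$ is non-decreasing in $x$. The function
$e^{-\Phi x}W'(x)$ is log-convex and bounded at infinity, so it is
non-increasing. By \eqref{eq:mix}, both $H'(x,h)/W'(x)$ and
$e^{\Phi x}/H'(x,h)$ are non-decreasing. Now apply the claim twice.
\end{proof}

\subsection{Cumulative Parisian ruin}
Fixed barriers do not suffice in Theorem~\ref{thm:main}(2). Let $A(h)$ be the
time spent below zero, let $r>0$, and take $S(h)=\ind_{\{A(h)\le r\}}$. By
Proposition~\ref{prop:cand}, under (C) the functions $u^*$, $H$ and $c^*$ depend
on $h$ only through the remaining allowance $a=r-A(h)$. We write $a$ in place of
$h$.

\begin{proposition}
Suppose the tail of $\nu$ is log-convex and $W'$ is strictly log-convex. Then
$c_2^*(a)<c_2^\circ$ for $0<a\le r$, and $c_2^*(a)\to c_2^\circ$ as
$a\downarrow0$. No fixed double barrier strategy is optimal at any $x\ge0$.
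\end{proposition}

The hypotheses hold for Brownian motion with drift, with or without exponential
jumps. There $W'$ is a positive combination of two or three exponentials.

\begin{proof}
Fix $b,\eps>0$. For small $\eta<b/2$, the process rises by $2\eta$ within time
$\eps$ with positive probability. So from any point of $[-\eta,0]$ it has
positive probability of reaching $b$ with less than $\eps$ time spent below zero.
Moreover $\p_y(\rho<\tau_b,\ X_\rho\ge-\eta)>0$ for $0\le y<b$. This is clear if
$\nu=0$ or $\rho=0$ a.s. Otherwise it follows from the compensation formula,
since a non-zero log-convex tail is strictly decreasing. Hence
\begin{equation}\label{eq:short}
\p_y\big(\tau_b<\infty,\ 0<A(X[0,\tau_b))<\eps\big)>0,\qquad0\le y<b .
\end{equation}

Let $a>0$. The first observation gives $H(-y,a)>0$ for small $y>0$. So the
measure in \eqref{eq:mix} charges $(0,\infty]$, and $H'(\cdot,a)/W'$ is strictly
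increasing. Let $\lambda^\circ W$ be the function $H(\cdot,\emptyset)$ for
classical ruin. If $c_2^*(a)=c_2^\circ$, then $H'(\cdot,a)<\lambda^\circ W'$ on
$(0,c_2^\circ)$, contradicting \eqref{eq:area}. By Proposition~\ref{prop:bounds},
$c_2^*(a)<c_2^\circ$.

By \eqref{eq:rule}, $u^*(a)$ is non-decreasing in $a$, and it vanishes for $a<0$.
Put $\lambda=u^*(0+)/W(\beta)$. As $a\downarrow0$, bounded convergence and
\eqref{eq:exit} give $Pu^*(x,a)\to\lambda W(x)$ for $x\le\beta$. By
\eqref{eq:Hdef} and \eqref{eq:kharm} with $y=0$, $H(\cdot,a)\to\lambda W$
everywhere. The convergence is locally uniform on $[0,\infty)$ by monotonicity.
Hence $\lambda(W(c_2)-W(c_1))\ge c_2-c_1-\beta$ on $\cC$, with equality at every
limit point of $c^*(a)$. The same holds for $\lambda^\circ$, with equality only
at $(c_1^\circ,c_2^\circ)$. So $\lambda=\lambda^\circ$ and
$c^*(a)\to(c_1^\circ,c_2^\circ)$.

Suppose a fixed pair $(d_1,d_2)$ is optimal at some $x\ge0$. By \eqref{eq:short},
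its first payment occurs with positive allowance with positive probability. The
later cycles are independent copies of $X$ run from $d_1$ to $d_2$. By
\eqref{eq:short} again, for each $\eps>0$ there is positive probability of a
later payment made with allowance in $(0,\eps)$. The uniqueness in
Theorem~\ref{thm:verif} then gives $c_2^*(a)=d_2$ for arbitrarily small $a>0$.
This forces both $d_2<c_2^\circ$ and $d_2=c_2^\circ$, which is impossible.
\end{proof}

\end{document}
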